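\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\def\P{\mathbb{P}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\e{{\bf e}}

\title{Evenness of Random Groups via a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exclusive sparsity norm suits models whose true features are spread evenly over the groups. When no groups are given, Huang and Liu proposed to draw them at random. They proved that $s$ true features then fall almost evenly into $m$ groups, with high probability, once $s$ exceeds a constant multiple of $m\log m$. Their proof, like the shorter standard one, rests on exponential bounds for the two tails of each group's count. This paper gives a proof that needs no concentration inequality: exchange some true features of the fullest group for false features of the emptiest, and count the exchanges in two ways. The argument 1) is self-contained and treats both tails and unequal group sizes at once; and 2) yields a smaller failure bound than the original proof for all values of the parameters.
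\end{abstract}

\section{Introduction}

Given groups $g_1,\dots,g_m\subset\{1,\dots,n\}$, the exclusive sparsity norm of $\w\in\mathbb{R}^n$ is
\[
\|\w\|_e=\Big(\sum_{j=1}^m\|\w_{g_j}\|_1^2\Big)^{1/2}.
\]
As a regularizer it makes features compete within each group, so it is appropriate when the groups hold similar numbers of true features.

\citet{HL} designed accelerated algorithms for this regularizer and showed that suitable groups can be found without knowing the true features. Their main theorem (Theorem~5 there) concerns a uniformly random split of the features into $m$ groups whose sizes differ by at most one. If the number $s$ of true features is at least a constant times $t^{-2}m\log m$, then with high probability the fullest group has at most $(1+t)/(1-t)$ times as many true features as the emptiest. This theorem is our subject. It is independent of the optimization results of that paper, which we do not revisit.

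We prove the theorem in full from one counting identity. Earlier arguments compare each group with its expectation, once from above and once from below. We compare the two extreme groups with each other. If they are far apart, moving them closer multiplies the number of splits by an exponentially large factor, and so the uneven splits must be a small fraction of all splits.

\medskip
{\noindent\bf Notation}
\begin{itemize}[noitemsep]
\item $\Omega\subset\{1,\dots,n\}$ is the fixed set of \emph{true} features, and $s=|\Omega|\ge1$. The other features are \emph{false}.
\item $n_1,\dots,n_m$ are group sizes that sum to $n$ and differ pairwise by at most $1$. A \emph{split} is an ordered partition $(g_1,\dots,g_m)$ of $\{1,\dots,n\}$ with $|g_j|=n_j$.
\item $\Omega_j=\Omega\cap g_j$. The \emph{count vector} of a split is $(|\Omega_1|,\dots,|\Omega_m|)$, and $N(\x)$ is the number of splits with count vector $\x$.
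\item $\e_j$ is the $j$th unit vector, and $\log$ is the natural logarithm.
\end{itemize}

{\noindent\bf Organization}
Section~\ref{sec:rel} describes earlier proofs and the ideas we borrow. Section~\ref{sec:rand} states the theorem, Section~\ref{sec:cmp} compares the proofs and their bounds, and Section~\ref{sec:con} concludes. The complete proof is in the Supplemental Materials.

\section{Related Work}\label{sec:rel}

\citet{HL} pass to a model in which the features are true independently of each other. They use one such Bernoulli model for the upper tail and another for the lower tail, apply Bernstein's inequality, and transfer each estimate back by a monotonicity argument.

The shortest earlier route that we know starts from the fact that $|\Omega_j|$ is hypergeometric. \citet{Hoe} showed that Chernoff bounds remain valid for sampling without replacement, and \citet{Chv} gave a direct proof for the hypergeometric distribution; see \citet[Section~5.2]{Mul} for an exposition. A union bound over the groups then gives the theorem. \citet[Lemma~3.6]{SV} treat uniformly random balanced partitions in exactly this way. The deduction takes a few lines, because the quoted tail inequality contains the difficulty.

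Chernoff bounds themselves have several combinatorial proofs, including those of \citet{IK}, \citet{LL} and \citet{Kus}. The proof of Linial and Luria is the nearest to ours in form: it counts $k$-subsets and bounds the upper tail of a single sum by a ratio of binomial coefficients.

Two ideas in our proof are classical. Estimating the relative sizes of two classes by counting moves between them is the switching method; see \citet{FM} and \citet{HM}. Bounding a binomial tail by comparing it, term by term, with a copy shifted toward the center goes back to Jacob Bernoulli's proof of the law of large numbers; \citet[Section~3.8]{LPV} give a textbook version. What we add is the use of one exchange between the fullest and the emptiest group, which controls their ratio with no tail estimate for any individual group. We are not aware of an earlier proof of the theorem along these lines.

\section{Random Grouping Scheme}\label{sec:rand}

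The scheme draws a split uniformly at random. If the choice of which groups get the larger size is also random, one may condition on it, since the bound below does not depend on that choice.

\begin{theorem}\label{thm:even}
For every $t\in(0,1)$, a uniformly random split satisfies
\begin{equation}\label{eq:main}
\P\Big(\min_j|\Omega_j|\le(1-t)\max_j|\Omega_j|\Big)\le 2m^2\exp\Big(-\frac{t^2s}{4m}\Big).
\end{equation}
In particular, fix $t\in(0,1)$ and $C>8$. If $s\ge Ct^{-2}m\log m$, then
\begin{equation}\label{eq:ratio}
\frac{\max_j|\Omega_j|}{\min_j|\Omega_j|}\le\frac{1+t}{1-t}
\end{equation}
with probability tending to $1$ as $s\to\infty$, uniformly in $n$ and $m$.
\end{theorem}

The second assertion is Theorem~5 of \citet{HL}, with an explicit constant. The number of groups may stay bounded or grow with $s$, and it need not divide $n$. The proof also allows $t$ to vary, provided that $t^2s\to\infty$.

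The exponent in \eqref{eq:main} has a direct meaning. In an uneven split we can move about $ts/(2m)$ true features from the fullest group to the emptiest, and the latter will still hold at most $1-t/2$ times what the former started with. Each moved feature therefore contributes a factor of at most $1-t/2$ to the number of ways back, relative to the number of ways forward. The false features that travel in the opposite direction can only help, because the group sizes differ by at most one.

\section{Comparison}\label{sec:cmp}

\subsection{Simplicity}

Written out in full, the hypergeometric route \citep[Sections~5.2, 3.2 and~4]{Mul} needs the following steps before its union bound:
\begin{enumerate}[noitemsep]
\item bound the binomial moments of $|\Omega_j|$ by those of a binomial variable;
\item sum these bounds to control the generating function;
\item apply Markov's inequality and optimize the free parameter;
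\item pass to the complement to obtain the lower tail;
\item bound each of the two resulting exponents by a quadratic in $t$;
\item account for the difference between the mean $sn_j/n$ and $s/m$.
\end{enumerate}
Step~5 has to produce the multiplicative form of the Chernoff bound. Uniformly in $n$, the additive form gives an exponent of order only $t^2s/m^2$, which is too weak.

Our proof replaces these steps by the identity \eqref{eq:count} and a factor-by-factor comparison of its two sides. It uses no moments, no independent model and no formula for the distribution of the counts. The only analytic fact behind \eqref{eq:main} is $1-z\le e^{-z}$. In return, the argument is specific to groups of nearly equal size, and it does not replace the Chernoff bound in general.

\subsection{Strength}

The proof of \citet{HL} ends with the failure bound
\[
3m\exp(-0.08\,t^2s/m)+\exp(-0.001\,t^2s).
\]
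A probability is at most its own square root. Hence \eqref{eq:main} shows that \eqref{eq:ratio} fails with probability at most
\[
\sqrt2\,m\exp(-0.125\,t^2s/m),
\]
which is smaller for all $s$, $m$ and $t$. For growing $m$, their bound tends to zero when $C>12.5$, and ours when $C>8$.

\section{Conclusion}\label{sec:con}

The evenness of random groups follows from counting exchanges between two groups. The count proves the theorem of Huang and Liu from first principles, for all admissible group sizes and with a better failure bound than the original proof.

\newpage
\section*{Supplemental Materials: Proofs}

\noindent{\bf Proof of Theorem~\ref{thm:even}}
\begin{proof}
Put $q=1-t/2$ and $k=\lfloor ts/(2m)\rfloor$. Call the count vector $\x$ of a split \emph{uneven} if its largest entry $a$ and its smallest entry $b$ satisfy $b\le(1-t)a$.

Take an uneven $\x$, and fix positions $i$ and $j$ of the entries $a$ and $b$. The groups $g_i$ and $g_j$ contain $c=n_i-a$ and $d=n_j-b$ false features. Since $a\ge s/m>0$, we have $i\ne j$ and $k\le ta/2$. Therefore
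\begin{equation}\label{eq:room}
b+k\le qa<a,\qquad c+k=n_i-(a-k)\le(n_j+1)-(b+1)=d,
\end{equation}
where the second chain uses $a-k\ge b+1$, which follows from the first because $a$, $b$ and $k$ are integers.

In a split with count vector $\x$, exchange $k$ true features of $g_i$ for $k$ false features of $g_j$. The result is a split with count vector $\x'=\x-k\e_i+k\e_j$. The inverse operation takes any split with count vector $\x'$ and exchanges $k$ of the $b+k$ true features of $g_j$ for $k$ of the $c+k$ false features of $g_i$. Counting the exchanges from both ends gives
\begin{equation}\label{eq:count}
N(\x)\binom{a}{k}\binom{d}{k}=N(\x')\binom{b+k}{k}\binom{c+k}{k}.
\end{equation}
By \eqref{eq:room}, all four binomial coefficients are positive and $\binom{c+k}{k}\le\binom{d}{k}$. Also $\binom{b+k}{k}\le q^k\binom{a}{k}$, because $b+k-r\le q(a-r)$ for $0\le r<k$. Hence
\[
N(\x)\le q^kN(\x').
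\]
The triple $(\x',i,j)$ determines $\x$, so each $\x'$ arises from at most $m^2$ uneven vectors. It follows that
\[
\sum_{\x\text{ uneven}}N(\x)\le m^2q^k\sum_{\text{all }\x'}N(\x').
\]
The last sum is the total number of splits, and $q^k\le2q^{k+1}\le2e^{-t(k+1)/2}\le2e^{-t^2s/(4m)}$. This proves \eqref{eq:main}.

For the second assertion, put $u=t^2s/m$. The hypothesis says that $m\le e^{u/C}$, so the right side of \eqref{eq:main} is at most $2e^{-(1/4-2/C)u}$. This tends to $0$ uniformly in $n$ and $m$, since $C>8$ and since $t^2s=um\le ue^{u/C}$ forces $u\to\infty$. Outside the event in \eqref{eq:main} we have $\min_j|\Omega_j|>(1-t)\max_j|\Omega_j|>0$, which implies \eqref{eq:ratio}.
\end{proof}

\end{document}
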